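# A Short Proof of the Worst-Case Loss Bounds for Item-Oriented Personalized Randomized Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** Item-Oriented Personalized Randomized Response (IPRR) supports discrete distribution estimation with a separate local privacy budget for each sensitive item. Its main utility theorem, due to Li, Zhu, Zhang and Xie, gives the worst-case expected loss of the untruncated empirical estimator on i.i.d. data. The result is exact for the $l_2$ loss and asymptotic in the number of users for the $l_1$ loss. The existing proof solves an auxiliary family of optimization problems and then estimates a derivative along that family. In this paper, we replace this argument with one inequality per item. After a common linear function is subtracted from the summands of the loss, a single water-filling distribution maximizes every summand separately. The proof is self-contained and covers every finite domain and all positive budgets, including a boundary case that the original statement omits.

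**Keywords:** Discrete distribution estimation · Local differential privacy · Randomized response · Water-filling

## 1 Introduction

Local Differential Privacy (LDP) [4] lets a server estimate a distribution from reports that users have randomized themselves. Some answers need more protection than others. For instance, a survey on driving records may offer three answers: a criminal conviction, a speeding fine, and a clean record. One could give the first two the budgets $\ln 1.5$ and $\ln 3$ and leave the third unprotected. Li et al. [7] designed IPRR for such settings.

The error of IPRR depends on the unknown distribution, so a useful guarantee has to cover the worst case. With unequal budgets, the worst distribution need not be uniform. In the survey above it is $(0,\frac14,\frac34)$. The main theorem of [7], Theorem 4, gives the worst-case losses in general. Its difficulty lies in Lemma 2 of that paper, which must handle maximizers on the boundary of the probability simplex.

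We show that the boundary needs no separate analysis. The loss has the form $\sum_x h(p_x+r_x)$, where $h$ is concave and the offsets $r_x$ encode the budgets. The arguments of $h$ have a fixed sum, so subtracting a linear function from $h$ changes the loss only by a constant. We can therefore move the peak of $h$ to a level $\lambda$ of our choice. The best feasible argument for item $x$ is then $\max\{\lambda,r_x\}$, and we choose $\lambda$ so that these arguments come from a probability distribution.

This paper contributes the following:

1. We prove Theorem 4 of [7] in full: the $l_2$ bound for every sample size, the $l_1$ bound for large samples, and the tightness of both. No result of [7] is assumed.
2. The same argument proves Lemma 2 of [7] for its whole class of concave losses, without assuming differentiability.
3. We show that the maximizer is well defined for all positive budgets, including those for which the condition in [7] has no solution.

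Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 constructs the worst-case distribution. Section 5 states the results, Section 6 compares proofs, and Section 7 concludes. Appendix A contains the proofs.

## 2 Related Work

Randomized response goes back to Warner [9]. Kairouz et al. [6] computed the $l_2$ and asymptotic $l_1$ losses of its $k$-ary version (KRR), whose worst case is the uniform distribution. Murakami and Kawamoto [8] did the same for utility-optimized randomized response (URR), where all sensitive items share one budget, and found its worst-case distributions. Yoon et al. [11] use that analysis in proving URR optimal in certain regimes. The closest work is [7], which introduced IPRR and the bounds proved here. We know of no other earlier proof of these bounds for unequal budgets.

The optimization ideas that we use are classical. Water-filling is a textbook allocation rule [3, Example 5.2]. Subtracting a linear term so that a constrained sum can be maximized term by term is the Lagrangian sufficiency argument, as in Everett [5]. Xing et al. [10] give a direct optimality proof for water-filling with smooth increasing utilities. Banerjee et al. [1, Observation 1] record that the water-filled vector is minimal in the majorization order, so one allocation is optimal for every sum of a common concave function. Our contribution is to bring the IPRR theorem into this form and to prove it with a single supporting line.

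## 3 Preliminaries

This section recalls the model, the mechanism, the estimator and the losses of [7].

### 3.1 Problem Statement

A finite domain $\mathcal D$ is split into sensitive items $\mathcal D_S$ and non-sensitive items $\mathcal D_N$. Each $x\in\mathcal D_S$ has a budget $\varepsilon_x>0$. The items of $n$ users are drawn i.i.d. from a distribution $\boldsymbol p$ on $\mathcal D$ and are randomized independently. We assume $|\mathcal D|\ge2$, since every loss is zero otherwise. For $x\in\mathcal D$ and $A\subseteq\mathcal D$, put

$$
r_x=\begin{cases}(e^{\varepsilon_x}-1)^{-1}&x\in\mathcal D_S,\\0&x\in\mathcal D_N,\end{cases}
\qquad
\mathcal S_A=\Big(1+\sum_{x\in A}r_x\Big)^{-1},
\qquad
T=\mathcal S_{\mathcal D}^{-1}.
$$

Every distribution $\boldsymbol p$ then satisfies

$$
\sum_{x\in\mathcal D}(p_x+r_x)=T. \tag{1}
$$

### 3.2 Item-Oriented Personalized Randomized Response

**Definition 1 (IPRR [7]).** *On input $x\in\mathcal D$, IPRR reports $y\in\mathcal D$ with probability*

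$$
\boldsymbol Q(y|x)=\frac{r_y+\mathbf 1[y=x]}{T}.
$$

This agrees with Definition 5 of [7], because $r_y+1=e^{\varepsilon_y}r_y$ for sensitive $y$. URR is the case of equal budgets, and KRR is the case of equal budgets with $\mathcal D_N=\emptyset$.

### 3.3 Distribution Estimation Method

Each report $Y_i$ equals $x$ with probability $m_x=(p_x+r_x)/T$. Let $\hat m_x$ be the fraction of reports equal to $x$. The empirical estimator is

$$
\hat p_x=T\hat m_x-r_x. \tag{2}
$$

As in the analysis of [7], no truncation is applied.

### 3.4 Utility Evaluation Method

The losses are $l_2(\boldsymbol p,\hat{\boldsymbol p})=\sum_x(\hat p_x-p_x)^2$ and $l_1(\boldsymbol p,\hat{\boldsymbol p})=\sum_x|\hat p_x-p_x|$. In an expected loss, the users' items are drawn from the first argument. We write $a_n\approx b_n$ if $\lim a_n/b_n=1$, and $a_n\lesssim b_n$ if $\lim a_n/b_n\le1$. Limits are taken as $n\to\infty$, with the distributions and budgets fixed.

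## 4 Worst-Case Distribution

We first define the candidate maximizer and then check that it is the one used in [7].

### 4.1 Water-Filling Definition

Write $a_+=\max\{a,0\}$. The continuous function $t\mapsto\sum_x(t-r_x)_+$ is zero up to $\min_x r_x$, and then increases strictly and without bound. It therefore takes the value $1$ exactly once.

**Definition 2 (water-filling distribution).** *Let $\lambda>0$ solve $\sum_x(\lambda-r_x)_+=1$. Set*

$$
p^*_x=(\lambda-r_x)_+,\qquad \mathcal D^*=\{x\in\mathcal D:r_x<\lambda\}.
$$

Thus $\boldsymbol p^*$ is a distribution, and

$$
p^*_x+r_x=\max\{\lambda,r_x\},\qquad |\mathcal D^*|\,\lambda=\mathcal S_{\mathcal D^*}^{-1}. \tag{3}
$$

By (1) and (3), $T\ge|\mathcal D|\lambda$, so $0<\lambda<T$. In the survey of Section 1, $\boldsymbol r=(2,\frac12,0)$ and $\lambda=\frac34$.

### 4.2 Relationship with the Original Definition

Condition (17) of [7] describes the support as a set $A$ for which $\lambda_A=(|A|\mathcal S_A)^{-1}$ satisfies

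$$
\lambda_A-1<r_x<\lambda_A\quad(x\in A),\qquad r_x\ge\lambda_A\quad(x\notin A).
$$

For any such set, $\sum_x(\lambda_A-r_x)_+=|A|\lambda_A-\sum_{x\in A}r_x=1$. Hence $\lambda_A=\lambda$ and $A=\mathcal D^*$, and the distribution in [7] is our $\boldsymbol p^*$.

Definition 2 also covers the case $\mathcal D^*=\{x\}$. There $r_x=\lambda-1$, so no set meets the strict condition above. This happens, for example, when exactly one item is non-sensitive and all budgets are at most $\ln2$.

## 5 Utility Analysis

We first express both losses through the variances of the individual estimates, and then maximize over $\boldsymbol p$. Let

$$
f_x(\boldsymbol p)=(p_x+r_x)\big(T-(p_x+r_x)\big).
$$

The first step is the standard variance calculation, as in [6–8].

**Theorem 1 ($l_2$ and $l_1$ losses of IPRR).** *For every distribution $\boldsymbol p$, the estimator (2) satisfies*

$$
\mathbb E[l_2(\boldsymbol p,\hat{\boldsymbol p})]=\frac1n\sum_x f_x(\boldsymbol p),
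\qquad
\lim_{n\to\infty}\sqrt n\,\mathbb E[l_1(\boldsymbol p,\hat{\boldsymbol p})]=\sqrt{\frac2\pi}\sum_x\sqrt{f_x(\boldsymbol p)}.
$$

Following [7], we handle the two sums together. We drop the constant factor used there, which affects no comparison.

**Definition 3 (general loss).** *For a nondecreasing concave function $g:[0,\infty)\to\mathbb R$, let $L_g(\boldsymbol p)=\sum_x g(f_x(\boldsymbol p))$.*

The next lemma recovers the comparison with URR and KRR made in [7]. The main theorem does not depend on it.

**Lemma 1.** *Let $\mathcal D_S\neq\emptyset$, and run URR (with the same $\mathcal D_S$) and KRR with the budget $\min_x\varepsilon_x$. For every $\boldsymbol p$ and every $g$ as in Definition 3,*

$$
L_g^{\mathrm{IPRR}}(\boldsymbol p)\le L_g^{\mathrm{URR}}(\boldsymbol p)\le L_g^{\mathrm{KRR}}(\boldsymbol p).
$$

The maximization is the step that we simplify.

**Lemma 2.** *For every $g$ as in Definition 3 and every distribution $\boldsymbol p$, we have $L_g(\boldsymbol p)\le L_g(\boldsymbol p^*)$.*

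The choices $g(t)=t$ and $g(t)=\sqrt t$ give the main theorem.

**Theorem 2 (worst-case losses of IPRR; Theorem 4 of [7]).** *In the setting of Section 3, for all positive budgets, every distribution $\boldsymbol p$ and every $n\ge1$,*

$$
\mathbb E[l_2(\boldsymbol p,\hat{\boldsymbol p})]\le\mathbb E[l_2(\boldsymbol p^*,\hat{\boldsymbol p})]
=\frac1n\left(\frac1{\mathcal S_{\mathcal D}^2}-\frac1{|\mathcal D^*|\mathcal S_{\mathcal D^*}^2}-\sum_{x\notin\mathcal D^*}r_x^2\right). \tag{4}
$$

*Moreover, as $n\to\infty$,*

$$
\begin{aligned}
\mathbb E[l_1(\boldsymbol p,\hat{\boldsymbol p})]&\lesssim\mathbb E[l_1(\boldsymbol p^*,\hat{\boldsymbol p})]\\
&\approx\sqrt{\frac2{n\pi}}\left[\sum_{x\notin\mathcal D^*}\sqrt{r_x(\mathcal S_{\mathcal D}^{-1}-r_x)}
+\sqrt{\mathcal S_{\mathcal D^*}^{-1}\big(|\mathcal D^*|\mathcal S_{\mathcal D}^{-1}-\mathcal S_{\mathcal D^*}^{-1}\big)}\right].
\end{aligned} \tag{5}
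$$

Equation (20) of [7] prints the last relation as an equality. It is derived there from a large-sample formula and must be read asymptotically. In fact, neither relation in (5) holds exactly for all $n$. Take $n=2$ and two items with budget $\ln2$. The expected $l_1$ loss is $3/2$ at $\boldsymbol p^*=(\frac12,\frac12)$ and $16/9$ at $(1,0)$, while the closed form equals $3/\sqrt\pi$.

## 6 Comparison with Existing Proofs

Every route to Theorem 2 listed below uses the variance calculation and the final substitution, so the routes differ only in Lemma 2. The table includes the original proof and the proofs that one could assemble from general results on water-filling.

| Route | What the maximization requires |
|---|---|
| Li et al. [7, Appendix B.3] | An auxiliary problem with variable mass $w$, Jensen's inequality with its equality case, a second function for the other items, and a derivative estimate in $w$ |
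| Karush–Kuhn–Tucker conditions [3] | A derivative or supergradient at every coordinate, a multiplier for every constraint, and the sufficiency theorem |
| Majorization [1] | A proof that the water-filled vector is majorization-minimal, followed by Karamata's inequality |
| Mass transfer [10, Lemma 1] | Integrals of derivatives over the gaining and losing items, and a local-to-global step; stated for increasing, strictly concave, continuously differentiable summands |
| Appendix A.3 | One supporting line and one inequality, summed over the items |

Our proof is a stripped-down form of the multiplier method, and we claim no new optimization principle. It uses the slope of the summand at one point only. As a result, it is unaffected by the summand being non-monotone, by its infinite slope at $0$ for the $l_1$ loss, or by corners of $g$.

## 7 Conclusion

We gave a short proof of the tight worst-case bounds for the empirical estimator under IPRR, exact for $l_2$ and asymptotic for $l_1$. Once the summand of the loss is tilted to peak at the water level, the water-filling distribution is the worst case for each item separately. The level depends only on the offsets $r_x$, which explains why both losses have the same maximizer.

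## A Utility Analysis

### A.1 Proof of Theorem 1

*Proof.* Fix $x$. By (2),

$$
Z_n:=\sqrt n\,(\hat p_x-p_x)=\frac1{\sqrt n}\sum_{i=1}^nT\big(\mathbf 1[Y_i=x]-m_x\big).
$$

The summands are i.i.d. with mean $0$ and variance $T^2m_x(1-m_x)=f_x$. Hence $\mathbb E Z_n^2=f_x$.

By the central limit theorem, $Z_n$ converges in distribution to $\mathcal N(0,f_x)$, read as the constant $0$ if $f_x=0$. The second moments are bounded, so the $|Z_n|$ are uniformly integrable. Convergence in distribution with uniform integrability gives convergence of means [2, Theorem 25.12], so $\mathbb E|Z_n|\to\sqrt{2f_x/\pi}$. Summing over $x$ gives both formulas. □

### A.2 Proof of Lemma 1

*Proof.* By (1), $f_x=(p_x+r_x)\sum_{y\ne x}(p_y+r_y)$, which is nondecreasing in every coordinate of $\boldsymbol r$. No coordinate of $\boldsymbol r$ decreases when we pass from IPRR to URR, or from URR to KRR. Since $g$ is nondecreasing, the claim follows. □

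### A.3 Proof of Lemma 2

*Proof.* We have $L_g(\boldsymbol p)=\sum_xh(p_x+r_x)$ with $h(t)=g(t(T-t))$. This $h$ is concave on $[0,T]$, being a nondecreasing concave function of a concave function. Let $s$ be the slope of a supporting line of $h$ at the interior point $\lambda$. Then $H(t)=h(t)-st$ is concave and is largest at $\lambda$.

For each $x$, the point $p_x^*+r_x=\max\{\lambda,r_x\}$ lies between $\lambda$ and $p_x+r_x$: either it equals $\lambda$, or it equals $r_x$ and $\lambda<r_x\le p_x+r_x$. By concavity,

$$
H(p^*_x+r_x)\ \ge\ \min\{H(\lambda),\,H(p_x+r_x)\}\ =\ H(p_x+r_x).
$$

Summing over $x$ and using (1) gives $L_g(\boldsymbol p^*)-sT\ge L_g(\boldsymbol p)-sT$. □

For the two losses in Theorem 2, the supporting line is the tangent, so $s=h'(\lambda)$. For the $l_2$ loss this gives $H(t)=\lambda^2-(t-\lambda)^2$. For general $g$, concavity says that every chord of $h$ ending at $\lambda$ has slope at least that of every chord starting at $\lambda$, and any $s$ between the two families of slopes will do.

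### A.4 Proof of Theorem 2

*Proof.* Let $k=|\mathcal D^*|$. By (3), $p^*_x+r_x$ equals $\lambda$ on $\mathcal D^*$ and $r_x$ elsewhere. Together with (1), this gives

$$
\sum_xf_x(\boldsymbol p^*)=T^2-\sum_x(p^*_x+r_x)^2=T^2-\frac{(k\lambda)^2}{k}-\sum_{x\notin\mathcal D^*}r_x^2,
$$

$$
\sum_x\sqrt{f_x(\boldsymbol p^*)}=\sqrt{k\lambda\,(kT-k\lambda)}+\sum_{x\notin\mathcal D^*}\sqrt{r_x(T-r_x)}.
$$

The second expression is positive, because $k\ge1$ and $0<\lambda<T$. Substituting $T=\mathcal S_{\mathcal D}^{-1}$ and $k\lambda=\mathcal S_{\mathcal D^*}^{-1}$ and applying Theorem 1 yields the closed forms in (4) and (5).

Theorem 1 and Lemma 2 with $g(t)=t$ give the inequality in (4). With $g(t)=\sqrt t$, they give

$$
\lim_{n\to\infty}\frac{\mathbb E[l_1(\boldsymbol p,\hat{\boldsymbol p})]}{\mathbb E[l_1(\boldsymbol p^*,\hat{\boldsymbol p})]}
=\frac{\sum_x\sqrt{f_x(\boldsymbol p)}}{\sum_x\sqrt{f_x(\boldsymbol p^*)}}\le1,
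$$

which is the inequality in (5). □
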